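# On-policy Distillation with Verifiable Reward under a Capacity Gap: A Fifty-Percent Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy distillation (OPD) with verifiable reward (OPDVR) passes the teacher–student log-ratio through a ReLU gate chosen by the verifier. We ask what this gate does with the part of the teacher that the student can never learn. We model that part as logit noise of size $\sigma$ and study the long-run behavior of a tabular student. OPD averages the noise away. **The gate turns it into a temperature controller**, which flattens the student where it tends to succeed and sharpens it where it tends to fail. When the teacher ranks tokens correctly, this feedback pulls accuracy toward one half. For every symmetric monotone verifier on which OPD's accuracy stays away from 0 and 1, OPDVR's accuracy tends to $1/2$ as the horizon $H$ grows. For error-budget verifiers the transition occurs at $H\asymp\sigma^{-2}$. For two tokens we find the exact limit under every monotone verifier with a sharp threshold. In one example the teacher and OPD tend to 100%, while OPDVR tends to 52.8% from every initialization. Finally, a paired version of the gate makes every equilibrium at least as accurate as OPD.

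## 1 Introduction

On-policy distillation gives a student dense feedback from a teacher, and a verifier tells it whether its answer was right. Lin et al. (2026) combine the two in OPDVR. A token keeps its distillation reward only when the sign of that reward agrees with the verdict. They report gains over OPD, and prove that one population update does not lower accuracy when the teacher is a soft policy improvement of the current student.

A student seldom matches its teacher exactly. The teacher may be drawn from a pool, see a private hint, or react to features of the prompt that the student does not represent. The log-ratio then keeps fluctuating however long training lasts. OPD is linear in the log-ratio and responds only to its mean, but a ReLU also responds to its spread. This leads to our question: *what does OPDVR learn from the part of the teacher that cannot be learned?*

We show that it learns a temperature. Softmax normalization makes the log-probability of a rare token noisier than that of a common one. The gate rewards this noise on correct trajectories and penalizes it on incorrect ones. Rare tokens therefore gain probability at prefixes whose success rate exceeds one half, and lose probability below one half. This effect accumulates along the response. In contrast, the effect of the gate's preference for better tokens is bounded independently of the horizon.

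If rare tokens are the worse ones, the result is negative feedback: **OPDVR improves on OPD for hard problems and falls behind it for easy ones**, in the long-horizon regime made precise below. We prove a non-asymptotic form of this law, identify the horizon at which it sets in, and compute the limit exactly for two tokens. We then remove the feedback by comparing two continuations of the same prefix.

## 2 Related Work

**Verifier-Gated Distillation.** Verdicts have been used to gate trajectories (Akhondzadeh et al., 2026) and tokens (Haoran Xu et al., 2026; Lin et al., 2026). Haofeng Xu et al. (2026) split a smooth gate into a teacher term and an outcome term, as we do in (2). They also observe that token-level sign agreement need not give reward ascent. Their analysis and the improvement theorem of Lin et al. concern a single update. Agrawal et al. (2026) compare equilibria for a different gate in a one-parameter model with random teachers. We know of no earlier result that determines the accuracy at which OPDVR settles under a capacity gap.

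**Asymmetric Losses.** Unequal weights on positive and negative errors produce expectiles (Newey and Powell, 1987), also for Bregman losses (Gneiting, 2011). In reinforcement learning they produce risk sensitivity (Mihatsch and Neuneier, 2002). There the asymmetry is a chosen parameter. In OPDVR it is the student's own success probability, and this creates the feedback.

**Noise and Entropy.** Sriraman et al. (2026) analyze OPD with a corrupted expert and no gate. Shao et al. (2025) find that clipping lets random rewards reinforce a model's existing preferences. Ding and Zhang (2026) obtain gains by penalizing low-probability tokens. The effect studied here changes direction with the success rate.

**Distillation with Improvement Guarantees.** Czarnecki et al. (2019) gate distillation by comparing value functions, and Sabbaghi et al. (2026) weight teacher actions by the student's advantage. Our paired gate brings this idea of centering at the prefix value to the ReLU gate. It uses branched rollouts as in Schulman et al. (2015).

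## 3 Preliminaries

### 3.1 On-policy Distillation with Verifiable Reward

Fix a prompt. A response consists of $H$ tokens from a vocabulary of size $K\ge2$, and determines a correctness label $Y\in\{0,1\}$. Let $s_t$ be the prefix before token $t$, so $s_{H+1}$ is the full response. The student $p$ has a separate full-support distribution at each prefix. Write
$$Q^p(s,a)=\Pr_p(Y=1\mid s,a),\qquad V^p(s)=\Pr_p(Y=1\mid s),\qquad J(p)=\Pr_p(Y=1).$$

The teacher $T_\omega$ depends on a variable $\omega$ that is hidden from the student and independent of the rollout and verdict. With $z=\log[T_\omega(a\mid s)/p(a\mid s)]$, OPD gives the token reward $z$, and OPDVR gives
$$r(Y,z)=Y[z]_+-(1-Y)[-z]_+.\tag{1}$$
We allow the verdict seen by the gate to be flipped independently with probability $\epsilon\in[0,1/2)$, and put $\kappa=1-2\epsilon$. The mean reward is
$$\bar r(s,a)=\mathbb E\,\rho_{Q^p(s,a)}(z),\qquad \rho_q(z)=\tfrac12z+\kappa\left(q-\tfrac12\right)|z|.\tag{2}$$
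The same formula covers an exact verifier with a leaky gate, which weights agreeing tokens by $1-\epsilon$ and conflicting tokens by $\epsilon$.

Following Lin et al., we use the population mirror update, applied at all prefixes at once:
$$p^+(a\mid s)\propto p(a\mid s)e^{\eta\bar r(s,a)},\qquad 0<\eta\le1.\tag{3}$$
An *equilibrium* is a full-support policy for which every $\bar r(s,\cdot)$ is constant. Equilibria are also exactly the zeros of the expected OPDVR gradient for a tabular softmax student.

### 3.2 A Teacher the Student Cannot Match

We model the capacity gap by
$$T_\omega(a\mid s)\propto T(a\mid s)e^{\sigma\xi_a(s,\omega)}.\tag{4}$$
Here $T$ has full support. At each prefix the vector $\xi$ is integrable and exchangeable, so the noise favors no token. Its dependence across prefixes is arbitrary.

The mean of $z$ is $\log(T/p)$ plus a term that does not depend on the token. The OPD update is therefore $p^+\propto p^{1-\eta}T^\eta$, and **OPD converges to the noise-free policy $T$**.

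## 4 Method

This section explains the mechanism. Appendix A gives the precise statements, and Appendix B proves them.

### 4.1 Revisiting the Gate from an Expectile Perspective

Fix a prefix with action values $q_a$. The reward (2) is the negative gradient of
$$D_q(p)=\mathbb E\sum_a\Big[\tfrac12+\kappa\big(q_a-\tfrac12\big)\operatorname{sign}\big(T_\omega(a)-p_a\big)\Big]\Big[p_a\log\frac{p_a}{T_\omega(a)}-p_a+T_\omega(a)\Big].\tag{5}$$
This is a KL divergence with different weights above and below the teacher. It is convex, and its weights depend on the policy only through longer prefixes. Working backward from the last token, we show that every limit point of training is an equilibrium.

### 4.2 Interpreting the Gate as a Temperature Controller

Suppose all tokens at a prefix have the same value $v$, so that the verdict is just a biased coin. Call the resulting equilibrium distribution $\pi^v$. By (2), each token receives the bonus $\kappa(v-\frac12)\mathbb E|z|$.

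This bonus is not neutral. If two tokens have probabilities $0.9$ and $0.1$, a small logit perturbation moves the second log-probability about nine times as far as the first. In general, $\pi^v$ is flatter than $T$ for $v>1/2$ and sharper for $v<1/2$.

A true equilibrium $p$ also responds to differences between action values. Its KL divergence from $\pi^{V^p(s)}$ is controlled by the variance of those values, apart from a bounded expected number of exceptional prefixes. These variances sum to at most $1/4$ in expectation, because $V^p(s_t)$ is a martingale in $[0,1]$. Consequently, an event that is rare under pure temperature control is also rare under OPDVR, whatever the horizon.

### 4.3 The Fifty-Percent Law

Suppose a slightly flattened teacher almost always fails. A trajectory whose value stays well above $1/2$ is flattened at every step and yet ends correctly, so such trajectories are rare. But a martingale that almost always comes down to about $1/2$ cannot start much higher. If a slightly sharpened teacher almost always succeeds, the same reasoning bounds the accuracy from below.

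For a verifier that tolerates a fixed number of slips, and on which OPD has any accuracy bounded away from 0 and 1, this gives
$$\left|J(p)-\tfrac12\right|=O\!\left(\frac{\sqrt{\log(\sigma\sqrt H)}}{\sigma\sqrt H}\right).$$
Conversely, OPDVR started from $T$ changes accuracy by only $O(\sigma\sqrt H)$ on any task.

### 4.4 The Paired Gate

The feedback arises because (2) compares $Q^p(s,a)$ with $1/2$ instead of $V^p(s)$. To correct this, sample an independent continuation from the same prefix $s$, with verdict $Y'$, and use
$$r^{\mathrm{pair}}=\mathbf 1\{Y\ne Y'\}\,r(Y,z).\tag{6}$$
This keeps the sign rule of OPDVR and adds no hyperparameter. Branching at one uniformly chosen position gives the same expected update, scaled by $1/H$. Every equilibrium of (6) is at least as accurate as OPD, for every task and every random teacher.

## 5 A Worked Example

Take two tokens, a good one and a slip, with $T=(0.9,0.1)$ and $\sigma=0.05$. There are two equally likely teachers. The first has $\xi=(1,0)$ at odd positions and $\xi=(0,1)$ at even positions, and the second does the opposite. Each alternates between slip probabilities of about 9.56% and 10.46%, averaging 10.009%.

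An exact verifier accepts a response when its fraction of slips is within a budget. The table gives accuracies as training time and then $H$ tend to infinity. The OPDVR column follows from Theorem A.6, with $m=0.1$ and $\Delta\approx0.0400$. The other columns follow from the law of large numbers.

| Slip budget | Either teacher | OPD | OPDVR, any initialization |
|---|---|---|---|
| 9.7% | 0% | 0% | 7.8% |
| 9.9% | 0% | 0% | 36.0% |
| 10.02% | 100% | 100% | 52.8% |
| 10.1% | 100% | 100% | 63.8% |
| 10.3% | 100% | 100% | 91.1% |

The same gate lifts the student far above both teachers in the first two rows and holds it below them in the last three. In those three rows, every equilibrium of the paired gate tends to 100%.

## 6 Conclusion

Under a capacity gap, the ReLU gate converts teacher noise into a temperature that depends on the student's success rate. On long tasks this temperature can determine the final accuracy, although every sampled reward has the sign that the verifier asks for. The analysis suggests comparing OPDVR with OPD separately on easy and hard prompts.

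Our results concern tabular students and population updates, and we ran no language-model experiments. They cover an exact verifier with token probabilities bounded below, and an arbitrary vocabulary with $\epsilon>0$. The constants are not optimized and deteriorate as either bound tends to zero. For the paired gate we prove existence and accuracy of equilibria, but not convergence to them.

## A Theoretical Analysis

**Setup.** Write $\operatorname{osc}f=\max f-\min f$. For real $\gamma$, define
$$T^{[\gamma]}(a\mid s)\propto T(a\mid s)e^{\gamma T(a\mid s)}.$$
This sharpens $T$ when $\gamma>0$ and flattens it when $\gamma$ is small and negative. A function $f$ on tokens is *ordered* at $s$ if $T(a\mid s)>T(b\mid s)$ implies $f_a\ge f_b$.

**Assumption 1 (Capacity gap).** The teacher has the form (4), and one of the following holds.

- **(I) Exact verifier.** We have $\epsilon=0$ and $0<\sigma\le m/2$ for some $m>0$. At every prefix, $\xi\in[0,1]^K$, and each of $\min T$, $\operatorname{osc}T$ and $\mathbb E\operatorname{osc}\xi$ is at least $m$.
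- **(II) Arbitrary vocabulary.** We have $\epsilon>0$ and $0<\sigma\le1$. At every prefix the $\xi_a$ are independent standard normals. There is no further condition on $T$.

Assumption 1 is in force through Theorem A.6. The positive constants $c,C$ may change from line to line. They depend only on $m$ in case (I) and only on $\epsilon$ in case (II).

**Proposition A.1 (Long-run characterization).** *A full-support policy $p$ is an equilibrium if and only if each $p(\cdot\mid s)$ minimizes $D_q$ with $q=Q^p(s,\cdot)$. From any full-support $p^0$, the iterates $p^k$ of (3) satisfy*
$$\operatorname{osc}\log(p^k/T)\le\max\{\operatorname{osc}\log(p^0/T),\,C\sigma\}\tag{7}$$
*at every prefix, and every limit point is an equilibrium.*

**Theorem A.2 (Temperature control).** *At each prefix $s$ and for each $v\in[0,1]$, a unique full-support distribution $\pi_s^v$ makes (2) constant when all action values equal $v$. It is continuous in $v$, and $\pi_s^{1/2}=T(\cdot\mid s)$. The ratio $\pi_s^v/T$ is a nonincreasing function of $T$ for $v>1/2$, and a nondecreasing one for $v<1/2$. For every ordered $f$ and every $\gamma>0$,*
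$$v\ge\tfrac12+\frac{C\gamma}{\sigma}\ \Longrightarrow\ \mathbb E_{\pi_s^v}f\le\mathbb E_{T^{[-\gamma]}}f,\qquad v\le\tfrac12-\frac{C\gamma}{\sigma}\ \Longrightarrow\ \mathbb E_{\pi_s^v}f\ge\mathbb E_{T^{[\gamma]}}f.\tag{8}$$

**Theorem A.3 (Horizon-free comparison).** *For any task and any equilibrium $p$, put $\hat p(\cdot\mid s)=\pi_s^{V^p(s)}$. The laws of the complete response satisfy $\mathrm{KL}(\Pr_p\Vert\Pr_{\hat p})\le C$, and the bound is $C\sigma^2$ in case (II). Every event $\mathcal E$ satisfies $\Pr_p(\mathcal E)\le3\Pr_{\hat p}(\mathcal E)^c$.*

**Assumption 2 (Correct ranking at level $\gamma$).** At every prefix $s$, both $Q^{T^{[\gamma]}}(s,\cdot)$ and $Q^{T^{[-\gamma]}}(s,\cdot)$ are ordered.

**Theorem A.4 (Fifty-percent bound).** *If Assumption 2 holds at level $\gamma>0$, every equilibrium satisfies*
$$\frac12-\frac{C\gamma}{\sigma}-3\big(1-J(T^{[\gamma]})\big)^c\ \le\ J(p)\ \le\ \frac12+\frac{C\gamma}{\sigma}+3J(T^{[-\gamma]})^c.$$

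**Monotone tasks.** In a *monotone task*, $T$ is one fixed distribution at all prefixes and has a unique most likely token. Every other token is a *slip*. Correctness depends only on the set of slip positions, and removing a slip never makes a correct response incorrect. Assumption 2 then holds at every level. The task is *symmetric* if $Y$ is invariant under a transitive group of permutations of the positions.

**Corollary A.5 (Fifty-percent law).** *Fix $\zeta>0$ and the constant $m$ or $\epsilon$. Consider monotone tasks with $\zeta\le J(T)\le1-\zeta$.*

1. *If the tasks are symmetric and $\sigma$ is fixed, then $J(p)\to1/2$ as $H\to\infty$, uniformly over equilibria.*
2. *If $Y$ accepts exactly the responses with at most a given number of slips, and $n=\sigma\sqrt H\ge2$, then every equilibrium has $|J(p)-\frac12|\le C'\sqrt{\log n}/n$. Here $C'$ may also depend on $T$ and $\zeta$.*
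3. *Conversely, on any task, the iterates started at $p^0=T$ satisfy $|J(p^k)-J(T)|\le C\sigma\sqrt H$.*

Now take two tokens, with $0$ the slip and $T(1)=u_0>1/2$. Monotone tasks have a *sharp threshold at $u_*\in(0,1)$* if independent tokens with $\Pr(1)=u$ succeed with probability tending to 0 for $u<u_*$ and to 1 for $u>u_*$.

**Theorem A.6 (Exact limit).** *Fix $\sigma$ and a noise law common to all prefixes. Then $g(v)=\pi^v(1)$ is strictly decreasing. Under a sharp threshold at $u_*$, any sequence of equilibria has $J(p)\to1$ if $u_*\le g(1)$, and $J(p)\to0$ if $u_*\ge g(0)$. Otherwise,*
$$J(p)\to g^{-1}(u_*)=\frac12+\frac{\operatorname{logit}u_0-\operatorname{logit}u_*}{2\kappa\,\Delta(u_*)},\qquad \Delta(u)=\mathbb E\Big|\log\frac{T_\omega(0)}{1-u}\Big|-\mathbb E\Big|\log\frac{T_\omega(1)}{u}\Big|.$$

**Theorem A.7 (Paired gate).** *Take any task and any random teacher with integrable log-probabilities. Let $T\propto\exp\mathbb E\log T_\omega$ be the limit of OPD. Every equilibrium of (6) has $J(p)\ge J(T)$. Under Assumption 1 such equilibria exist, and the inequality is strict unless $Y$ is constant.*

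## B Proofs

At a fixed prefix, write
$$L=\log\sum_aT_ae^{\sigma\xi_a},\qquad N_a=\sigma\xi_a-L,\qquad d_a=\log\frac{p_a}{T_a},\qquad \psi_a^q(d)=\mathbb E\rho_q(N_a-d).$$
Thus $z_a=N_a-d_a$ and $\min d\le0\le\max d$. The mean $\mathbb EN_a$ does not depend on $a$. Each $\psi_a^q$ has slopes in $[-1,-\epsilon]$. We say that a full-support $p$ *balances* $q\in[0,1]^K$ if all the numbers $\psi_a^{q_a}(d_a)$ equal a common value $\lambda$.

**Bounds in case (I).** Put $R=2\sigma/m$. We have $|N_a|\le\sigma$ and $K\le1/m$. Since $\partial L/\partial\xi_a\ge\sigma m/2$ on the cube,
$$\min\{L-\sigma\min\xi,\ \sigma\max\xi-L\}\ge\tfrac12\sigma m\operatorname{osc}\xi.\tag{9}$$
Restricting to the event that $\xi_a$ is largest, or smallest, and using exchangeability gives
$$\mathbb E[\pm N_a]_+\ge\sigma m^3/2.\tag{10}$$
If $\max d\le\sigma$ or $\min d\ge-\sigma$, the total variation distance between $p$ and $T$ is at most $1-e^{-\sigma}\le\sigma$. Hence
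$$\max d\le\sigma\ \text{ or }\ \min d\ge-\sigma\quad\Longrightarrow\quad p_a\ge m/2\ \text{ and }\ |d_a|\le R\ \text{ for all }a.\tag{11}$$

**Bounds in case (II).** Put $R=6\sigma/\epsilon$. Jensen's inequality gives $L\ge S:=\sigma\sum_aT_a\xi_a$ and $\mathbb EL\le\sigma^2/2$. Therefore
$$\mathbb E|L|\le\mathbb E|S|+\mathbb E(L-S)\le\tfrac32\sigma,\qquad |\psi_a^q(0)|\le\mathbb E|N_a|\le3\sigma.\tag{12}$$

### B.1 Proof of Proposition A.1

**Characterization.** The second bracket in (5) vanishes, together with its derivative, where the weight jumps. So $D_q$ is differentiable, with $\partial_aD_q=-\psi_a^{q_a}(d_a)$. The slope bounds show that both $D_q$ and $\sum_ap_a\log p_a-D_q$ are convex. In particular, a full-support $p$ balances $q$ exactly when it minimizes $D_q$.

**Bounded iterates.** Up to a common constant, the update sends $d_a$ to $d_a+\eta\psi_a^{q_a}(d_a)$, which is nondecreasing in $d_a$.

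In case (I), $\psi_a^q\le0$ on $[\sigma,\infty)$ and $\psi_a^q\ge0$ on $(-\infty,-\sigma]$. This map therefore preserves every interval containing $[-\sigma,\sigma]$. If $[\min d,\max d]$ is such an interval, the oscillation does not increase. Otherwise (11) applies, and the new oscillation is at most $2R$.

In case (II), write $\psi_a^{q_a}(d_a)=\psi_a^{q_a}(0)-w_ad_a$ with $w_a\in[\epsilon,1]$. By (12), the new oscillation is at most $(1-\eta\epsilon)\operatorname{osc}d+6\eta\sigma$. This proves (7) in both cases.

**Descent for fixed values.** We use the standard relative-smoothness argument (Lu et al., 2018). For fixed $q$ and any distribution $\nu$, the two convexity properties and the form of (3) give
$$\begin{aligned}D_q(p^+)&\le D_q(p)+\langle\nabla D_q(p),p^+-p\rangle+\eta^{-1}\mathrm{KL}(p^+\Vert p)\\&=D_q(p)+\langle\nabla D_q(p),\nu-p\rangle+\eta^{-1}\big[\mathrm{KL}(\nu\Vert p)-\mathrm{KL}(\nu\Vert p^+)\big]\\&\le D_q(\nu)+\eta^{-1}\big[\mathrm{KL}(\nu\Vert p)-\mathrm{KL}(\nu\Vert p^+)\big].\end{aligned}$$
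Taking $\nu=p$ shows that $D_q$ does not increase. Summing over $n$ steps then gives
$$D_q(p^n)\le D_q(\nu)+\frac{\mathrm{KL}(\nu\Vert p^0)}{\eta n}.\tag{13}$$
The proof of (7) allows arbitrary $q$, so it applies to this iteration too. Taking a limit point shows that every $q$ is balanced by some distribution.

**Limit points.** Let $\Omega$ be the set of limit points of the full iteration. By (7), it is compact and consists of full-support policies. The update is continuous, so it maps $\Omega$ onto itself.

Fix $s$, and assume by induction that the update leaves every member of $\Omega$ unchanged at all longer prefixes. Each $p\in\Omega$ has an $n$-step predecessor in $\Omega$. Along those $n$ steps, the vector $q=Q^p(s,\cdot)$ is constant, so (13) applies. Its KL term is bounded on $\Omega$. Letting $n\to\infty$ shows that $p(\cdot\mid s)$ minimizes $D_q$, and hence is unchanged by the update. $\square$

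### B.2 Proof of Theorem A.2

Call $q$ *decisive* if we are in case (I) and $q$ takes both of the values 0 and 1. We first prove a stability estimate.

**Lemma B.1.** *Let $p$ balance a nondecisive $q$, and let $\pi$ balance the constant vector $v$. Then $|d_a|\le R$ for all $a$, and*
$$\mathrm{KL}(p\Vert\pi)\le C\sigma^2\,\mathbb E_p(q-v)^2.$$

**Localization.** In case (I), suppose $d_a>\sigma$ and $d_b<-\sigma$. Then $z_a<0<z_b$ almost surely, so $(1-q_a)\mathbb Ez_a=\lambda=q_b\mathbb Ez_b$. This forces $q_a=1$ and $q_b=0$, which is excluded. So (11) applies.

In case (II), considering one token with $d_a\ge0$ and one with $d_a\le0$ gives $|\lambda|\le3\sigma$. Hence $\epsilon|d_a|\le|\lambda-\psi_a^{q_a}(0)|\le6\sigma$ for every $a$.

The same bounds hold for $d'=\log(\pi/T)$. Write $\lambda'$ for the common value of $\psi_a^v(d'_a)$.

**A lower bound on slopes.** We claim that
$$\frac{\psi_a^v(d'_a)-\psi_a^v(d)}{d-d'_a}\ge c\qquad\text{for }|d|\le R,\ d\ne d'_a.\tag{14}$$
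In case (II) this holds with $c=\epsilon$.

In case (I) with $v\ge1/2$, the function $\psi_a^v$ is convex. The quotient is therefore at least its value at $d=2R$. There the denominator is at most $3R$, and $\psi_a^v(2R)=(1-v)(\mathbb EN_a-2R)$. Choosing $b$ with $d'_b\le0$ gives
$$\lambda'\ge\psi_b^v(0)=(1-v)\mathbb EN_b+(2v-1)\mathbb E[N_b]_+.$$
So the numerator is at least $2(1-v)R+(2v-1)\mathbb E[N_b]_+$, which is at least $c\sigma$ by (10).

For $v\le1/2$, use concavity, the point $d=-2R$, and a token with $d'_b\ge0$. The same computation gives
$$\psi_a^v(-2R)-\lambda'\ge2vR+(1-2v)\mathbb E[-N_b]_+\ge c\sigma.$$
This proves (14).

**Stability.** Put $h=d-d'$. By (14), there are $w_a\ge c$ such that
$$w_ah_a=\lambda'-\lambda+e_a,\qquad e_a=\kappa(q_a-v)\,\mathbb E|N_a-d_a|.$$
Here $|e_a|\le C\sigma|q_a-v|$. Multiply by $p_a-\pi_a=p_a(1-e^{-h_a})$ and sum over $a$, so that $\lambda'-\lambda$ drops out. Since $|h_a|\le2R\le C$, we obtain
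$$\mathbb E_ph^2\le C\sigma\,\mathbb E_p\big[|h|\,|q-v|\big].$$
Cauchy–Schwarz gives $\mathbb E_ph^2\le C\sigma^2\mathbb E_p(q-v)^2$. Finally, $\mathrm{KL}(p\Vert\pi)\le\sum_a(p_a-\pi_a)h_a\le C\,\mathbb E_ph^2$. This proves the lemma.

Applied to constant $q$, the lemma shows that $\pi^v$ is unique and continuous in $v$. Also, $T$ balances $1/2$. For the rest of this subsection, $d_a=\log(\pi^v_a/T_a)$.

**Rare tokens are noisier.** Let $T_a\ge T_b$, and put $\Gamma(d)=\mathbb E|N_b-d|-\mathbb E|N_a-d|$. On the event $\xi_a>\xi_b$, let $x=\sigma\xi_a$ and $y=\sigma\xi_b$. Let $L'$ be the value of $L$ after these two coordinates are exchanged. Then
$$e^L-e^{L'}=(T_a-T_b)(e^x-e^y)\ge0.\tag{15}$$
Pair each noise vector with its exchanged copy. Ties contribute nothing to $\Gamma$, and a pair contributes
$$|y-L-d|+|x-L'-d|-|x-L-d|-|y-L'-d|.$$
As a function of $d$ this is a trapezoid supported on $[y-L,\,x-L']$. Hence
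$$\Gamma(d)=2\,\mathbb E\Big[\mathbf 1\{\xi_a>\xi_b\}\,\big[\min\{d+L-y,\ x-L'-d,\ L-L',\ x-y\}\big]_+\Big]\ge0.\tag{16}$$

Now $\psi_b^v-\psi_a^v=\kappa(v-\frac12)\Gamma$. For $v\ge1/2$ this gives $\psi_b^v(d_a)\ge\psi_a^v(d_a)=\psi_b^v(d_b)$, so $d_a\le d_b$ by (14). For $v\le1/2$ the order is reversed. This proves the monotonicity of $\pi^v/T$. Since both functions are 1-Lipschitz, every $d$ between $d_a$ and $d_b$ also satisfies
$$\kappa\left|v-\tfrac12\right|\Gamma(d)\le|d-d_b|+|d-d_a|=|d_a-d_b|.\tag{17}$$

**Proof of (8) in case (I).** Since $f$ is ordered, we can choose a most likely token $a$ that maximizes $f$ and a least likely token $b$ that minimizes it. Then $d_a$ and $d_b$ are the extreme values of the vector $d$, so 0 lies between them.

On the event $\xi_a=\max\xi>\min\xi=\xi_b$, (9) and (15) show that all four terms of (16) at $d=0$ are at least $\frac12\sigma m\operatorname{osc}\xi$. By exchangeability,
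$$\Gamma(0)\ge\sigma m\,\mathbb E\operatorname{osc}\xi/K^2\ge\sigma m^4.$$
Next use the covariance identity
$$\mathbb E_{\pi^v}f-\mathbb E_Tf=\sum_{i<j}T_iT_j(e^{d_i}-e^{d_j})(f_i-f_j).\tag{18}$$
Every nonzero term has the sign of $\frac12-v$. By (17), the term for $\{a,b\}$ has size at least $c\sigma|v-\frac12|\operatorname{osc}f$. On the other hand, $|\log(T^{[\pm\gamma]}/T)|\le\gamma$, so $|\mathbb E_{T^{[\pm\gamma]}}f-\mathbb E_Tf|\le\gamma\operatorname{osc}f$. This proves (8).

**Proof of (8) in case (II).** Take distinct tokens with $T_a\ge T_b$. Put $d=\min\{d_a,d_b\}$ and $\delta=[d]_+\le R$. Since $2T_be^d\le\pi_a^v+\pi_b^v\le1$ and $T_b\le1/2$, we have $T_b\le e^{-\delta}/2$.

Let $U$ be the logarithm of the $T$-weighted average of $e^{\sigma\xi_i}$ over $i\ne a,b$, with $U=0$ if $K=2$. As in (12), $\mathbb E|U|\le3\sigma/2$. Put $B=2R+\sigma$. By independence and Markov's inequality, the event
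$$|U|\le3\sigma,\qquad x\ge B+3\sigma,\qquad y\le-B-3\sigma$$
has probability at least $c$. On it, $y+B\le U\le x-B$, so $x-y\ge\sigma$ and $L\le x$. The other three terms of (16) are bounded as follows.

- Jensen's inequality gives $L-y\ge(1-T_b)B\ge R+\sigma/2$. Hence $d+L-y\ge\sigma/2$.
- We have $e^{L'-x}\le T_b+(1-T_b)e^{-B}$. Using $T_b\le e^{-\delta}/2$ and $e^\delta-\frac12\le\frac12e^{2\delta}$,
$$e^{L'-x+\delta}\le\tfrac12+\tfrac12e^{2\delta-B}\le\tfrac12+\tfrac12e^{-\sigma}\le e^{-\sigma/4}.$$
Hence $x-L'-d\ge\sigma/4$.
- By (15), $L-L'\ge1-e^{L'-L}\ge(T_a-T_b)(1-e^{y-x})\ge\sigma(T_a-T_b)/2$.

Thus $\Gamma(d)\ge c\sigma(T_a-T_b)$, and (17) gives
$$|d_a-d_b|\ge c\sigma\left|v-\tfrac12\right|(T_a-T_b).$$
If $v\ge\frac12+C\gamma/\sigma$, it follows that $\pi^v_a/T^{[-\gamma]}_a\propto e^{d_a+\gamma T_a}$ is a nonincreasing function of $T_a$. Identity (18), with base measure $T^{[-\gamma]}$, gives the first part of (8). If $v\le\frac12-C\gamma/\sigma$, then $e^{d_a-\gamma T_a}$ is nondecreasing in $T_a$, which gives the second part. $\square$

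### B.3 Proof of Theorem A.3

**The KL bound.** At a prefix whose action values are nondecisive, Lemma B.1 with $v=V^p(s)$ bounds the local divergence by $C\sigma^2\operatorname{Var}_pQ^p(s,\cdot)$. The process $V^p(s_t)$ is a martingale ending at $Y$, so
$$\mathbb E_p\sum_{t=1}^H\operatorname{Var}_pQ^p(s_t,\cdot)=\operatorname{Var}_pY\le\tfrac14.$$
By the chain rule, these prefixes contribute at most $C\sigma^2$ in total. This settles case (II).

At a decisive prefix, a token of value 1 has $\bar r\ge0$ and a token of value 0 has $\bar r\le0$. Hence $\lambda=0$. For a token $a$ of value 1 this means $\mathbb E[N_a-d_a]_+=0$, so $d_a\ge-\sigma$ and $p_a\ge m/2$. Once that token is sampled, all later values equal 1 and no later prefix is decisive.

The expected number of decisive prefixes visited is therefore at most $2/m$. Each contributes at most $\log(2/m)$, because $\hat p\ge m/2$ by (11). So the total divergence is at most a constant $C_0$. The same argument applies to the continuation laws from any prefix.

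**Rare events.** We use the restart argument familiar from the John–Nirenberg inequality. Let $\Lambda_t$ be the log-likelihood ratio of $p$ to $\hat p$ along $s_t$. Its increments are at most a constant $B_0$, by the bound $\hat p\ge m/2$ in case (I) and by localization in case (II).

From any prefix, let $\mathcal F$ be the event that $\Lambda$ later exceeds its current value by at least $M=2(C_0+\log2)$. Since $e^\Lambda$ is a martingale under $\hat p$, we have $\Pr_{\hat p}(\mathcal F)\le e^{-M}$. Data processing for the indicator of $\mathcal F$ gives $M\Pr_p(\mathcal F)\le C_0+\log2$. Thus $\Pr_p(\mathcal F)\le1/2$.

Restarting after each such rise gives $\Pr_p(\Lambda_{H+1}\ge k(M+B_0))\le2^{-k}$. Put $\mu=\Pr_{\hat p}(\mathcal E)$, which is positive unless $\mathcal E$ is empty. Then
$$\Pr_p(\mathcal E)\le2^{-k}+e^{k(M+B_0)}\mu.$$
Choose $k=\lfloor\log(1/\mu)/(2M+2B_0)\rfloor$. The right side is at most $2\mu^c+\mu^{1/2}\le3\mu^c$, where $c=\log2/(2M+2B_0)$. $\square$

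### B.4 Proof of Theorem A.4

Put $v_0=\frac12+C\gamma/\sigma$, with the constant from (8). We may assume $v_0<1$. Stop the response when $V^p(s_t)\le v_0$ for the first time, or at its end. Let $\mathcal E$ be the event that $V^p(s_t)>v_0$ for all $t\le H+1$. Optional stopping gives
$$J(p)\le v_0+\Pr_p(\mathcal E).$$

Let $W=V^{T^{[-\gamma]}}$. Before stopping, (8) applies to $f=Q^{T^{[-\gamma]}}(s_t,\cdot)$ and gives
$$\mathbb E_{\hat p}[W(s_{t+1})\mid s_t]\le W(s_t).$$
So the stopped process $W(s_t)$ is a nonnegative supermartingale under $\hat p$. On $\mathcal E$ it ends at $Y=1$. Hence $\Pr_{\hat p}(\mathcal E)\le J(T^{[-\gamma]})$, and Theorem A.3 gives the upper bound.

For the lower bound, apply the same argument to $1-V^p$ and $W=1-V^{T^{[\gamma]}}$, using the second part of (8). $\square$

### B.5 Proof of Corollary A.5

Let $u_\gamma$ be the probability that $T^{[\gamma]}$ gives to the most likely token of $T$. Its derivative in $\gamma$ is $u_\gamma(\max T-\sum_aT_a^{[\gamma]}T_a)>0$.

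**(1) Symmetric tasks.** We use the following theorem of Friedgut and Kalai (1996). There is an absolute constant $c_1$ with this property: if an increasing event in $\{0,1\}^H$ is invariant under a transitive group and has probability greater than $\delta<1/2$ at bias $u$, then it has probability greater than $1-\delta$ at every bias at least $u+c_1\log(1/(2\delta))/\log H$.

Fix $\gamma>0$ and $\delta<\zeta$. For large $H$, the theorem gives $J(T^{[\gamma]})>1-\delta$. It also gives $J(T^{[-\gamma]})\le\delta$, since otherwise $J(T)>1-\delta$. In Theorem A.4, let $H\to\infty$, then $\delta\to0$, and then $\gamma\to0$.

**(2) Error budgets.** By Hoeffding's inequality, the budget is within $\sqrt{H\log(1/\zeta)/2}$ of $H(1-u_0)$. For $\gamma\le1$ we have $|u_{\pm\gamma}-u_0|\ge c'\gamma$. A second use of Hoeffding's inequality gives
$$\max\{J(T^{[-\gamma]}),\,1-J(T^{[\gamma]})\}\le\exp\big(-2[c'\gamma\sqrt H-C']_+^2\big).$$
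Take $\gamma=C''\sqrt{(\log n)/H}$, with $C''$ large enough that the $c$-th power of this bound is at most $1/n$. Theorem A.4 gives the claim. If this $\gamma$ exceeds 1, then $C''\sqrt{\log n}/n=\gamma/\sigma>1$ and the claim is trivial.

**(3) Short horizons.** By (7) and Hoeffding's lemma, each local divergence $\mathrm{KL}(p^k\Vert T)$ is at most $(\operatorname{osc}d)^2/8\le C\sigma^2$. The chain rule and Pinsker's inequality finish the proof. $\square$

### B.6 Proof of Theorem A.6

Equating the two rewards in (2) shows that $g(v)=u$ exactly when
$$\operatorname{logit}u_0-\operatorname{logit}u=2\kappa\left(v-\tfrac12\right)\Delta(u).$$
If $\Delta(u)=0$ at such a point, then $u=u_0$. But $\Delta(u_0)=\Gamma(0)>0$, by the bounds of Section B.2 at $v=1/2$. So $\Delta$ does not vanish on the range of $g$, and $g$ is injective with the stated inverse. It is continuous and satisfies $g(1)\le g(1/2)$, so it is strictly decreasing.

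Suppose $g(v_0)<u_*$. Repeat Section B.4, replacing $T^{[-\gamma]}$ by independent tokens of bias $g(v_0)$. The supermartingale step holds because $g$ is decreasing and the task is monotone. This reference policy has accuracy tending to 0, so $\limsup J(p)\le v_0$. Likewise, $g(v_0)>u_*$ implies $\liminf J(p)\ge v_0$. These two implications give all three cases. $\square$

### B.7 Proof of Theorem A.7

**Accuracy.** At a fixed prefix, let $\tilde Q_a$ and $\tilde V$ be the probabilities of a reported success with and without conditioning on the token. Put $A_a=\tilde Q_a-\tilde V=\kappa(Q^p(s,a)-V^p(s))$. The mean of (6) is
$$\tilde Q_a(1-\tilde V)\,\mathbb E[z_a]_+-(1-\tilde Q_a)\tilde V\,\mathbb E[-z_a]_+.\tag{19}$$
If $\tilde V\in\{0,1\}$, then $A\equiv0$. Otherwise (19) equals
$$\tilde V(1-\tilde V)\big(\mathbb Ez_a+w_aA_a\big),\qquad w_a=\frac{\mathbb E[z_a]_+}{\tilde V}+\frac{\mathbb E[-z_a]_+}{1-\tilde V}\ge0.$$
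At an equilibrium this is constant in $a$, so $T_a\propto p_ae^{-w_aA_a}$. Since $Ae^{-wA}\le A$ for all real $A$ and $w\ge0$,
$$\sum_ap_aA_ae^{-w_aA_a}\le\sum_ap_aA_a=0.\tag{20}$$
Hence $\mathbb E_TA\le0$ at every prefix. Thus $V^p(s_t)$ is a supermartingale under $T$, which gives $J(T)\le J(p)$.

**Strictness.** Under Assumption 1 no $z_a$ is almost surely constant, so $w_a>0$. If $Y$ is not constant, some prefix has $A\not\equiv0$, and (20) is strict there. The policy $T$ reaches that prefix with positive probability.

**Existence.** The two weights in (19) lie in $[\epsilon^2,1]$. The proof of (7) therefore applies, with $\epsilon^2$ in place of $\epsilon$. The mirror update then maps the compact convex set of logits, modulo constants, with $\operatorname{osc}d\le C\sigma$ at every prefix continuously into itself. Brouwer's theorem gives an equilibrium. $\square$
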